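\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\title{Faster robust classification and feature selection\\
using a multilevel primal-dual method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classification model of Barlaud, Chambolle and Caillau, which combines an $\ell_1$ or Huber loss, learnt class centers, and weights in an $\ell_1$ ball of radius $\eta$. There are $m$ samples, $d$ features and $k$ classes, and the data matrix is dense with operator norm at most one. Their primal-dual method has error $O(1/N)$ after $O(Nmdk)$ arithmetic operations. We give a deterministic method that, for the same order of work and every $N\le\min\{d,m^2\}$, has error at most $12\eta\sqrt{mk}/N^{3/2}$, and at most $\eta^2/(\delta N^3)$ for the Huber loss with parameter $\delta$. For larger $N$, the gain over $1/N$ remains a factor $\min\{\sqrt d,m\}$. These exponents were known for related problems as bounds on the number of oracle calls. Here all the arithmetic is counted, and there is no logarithmic factor. The method sorts the features into levels that are refreshed at different frequencies. For two classes and $N\le\min\{m,d\}/18$, both rates are optimal up to a constant among deterministic methods that access the data through $N$ matrix products.
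\end{abstract}

\section*{Introduction}

Sparse linear classifiers select features by limiting the $\ell_1$ norm of their weights. Barlaud, Chambolle and Caillau \cite{BCC} combined such a constraint with a robust loss and with a matrix $\mu$ of class centers, learnt together with the weights $W$. They minimize the resulting energy $\cE$ by the primal-dual algorithm of \cite{CP11,CP16}, using the strong convexity in $\mu$ to enlarge the steps. With $m$ samples, $d$ features and $k$ classes, one iteration costs $O(mdk)$ operations. We call this amount of work a \emph{pass}. With tuned steps, their convergence analysis gives
\begin{equation}\label{eq:old}
\cE(\bar W^N,\bar\mu^N)-\min\cE\le
\frac{\sqrt{mk}\,(5\Delta_\mu\|Y\|+4\Delta_W\|X\|)}{N}
\end{equation}
after $N$ passes. Here $X$ holds the data, $Y$ holds the labels, and $\Delta_\mu,\Delta_W$ bound the initial distances to a solution. Under the constraint $\|W\|_1\le\eta$ they use $\Delta_W\le2\eta$ and normalize $\|X\|=1$. For the Huber loss, the acceleration of \cite{CP11} gives the rate $1/N^2$. Entropic methods \cite{Nem04,Nes05} depend on other norms of $X$ but have the same exponents.

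On the $\ell_1$ ball, these exponents can be improved if one counts only the accesses to the data. Karmarkar, O'Carroll and Sidford \cite{KOS} solve matrix games between a simplex and a Euclidean ball with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, nearly matching a lower bound of Kornowski and Shamir \cite{KS}. They leave open whether the running time can be improved. Ouyang \cite{Ouyang} obtains the rate $1/N^3$ for convex quadratics on the $\ell_1$ ball, assuming that certain subproblems are solved exactly, and points to efficient implementations as future work. Near-optimal oracle bounds for general smooth functions, which address a question of Guzm\'an \cite{Guzman}, are given in \cite{MBGM,Loginov}.

We show that, for the model of \cite{BCC}, the faster rates hold when \emph{all} the work is counted. If $\|X\|\le1$ and $N\le\min\{d,m^2\}$, then $O(N)$ passes suffice for
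\begin{equation}\label{eq:new}
\cE(\bar W,\bar\mu)-\min\cE\le
\min\Big\{\frac{12\,\eta\sqrt{mk}}{N^{3/2}},\ \frac{\eta^2}{\delta N^3}\Big\},
\end{equation}
where $\delta\ge0$ is the Huber parameter. The method is deterministic, neither the error nor the cost has a logarithmic factor, and the term $\Delta_\mu\|Y\|$ of \eqref{eq:old} disappears. To our knowledge, no earlier method was shown to reach \eqref{eq:new} with this amount of work. The argument also applies to other convex losses whose proximal map takes linear time, including least squares.

Several ingredients come from earlier work. The basic step is Tseng's forward-backward-forward step \cite{Tseng}. Refreshing parts of an operator at different frequencies is the idea of sliding \cite{Lan} and of the multi-timescale primal-dual method of Zhang and Jaillet \cite{ZJ}, which also combines several proximal centers. Lazy updates on a geometric schedule are used in interior-point methods \cite{vdB}. Working sets of features are standard for the Lasso \cite{JG,MGS}. Charging the steps that make little progress to a potential is in the spirit of \cite{KOS}. What we add is a rule that moves features between frequencies, together with one inequality that bounds the error, the number of features at each frequency, and the number of early refreshes.

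Section~\ref{sec:model} recalls the model and states the main result. Section~\ref{sec:scheme} describes the algorithm, and Section~\ref{sec:prox} computes its proximal steps. Section~\ref{sec:complexity} gives the operation count and a lower bound. The convergence analysis and the proof of the lower bound are in the appendices.

\section{The robust classification model}\label{sec:model}

Let $X\in\R^{m\times d}$ be the data matrix. Let $Y\in\{0,1\}^{m\times k}$ have as its columns the indicator vectors of the classes, which form a partition of the samples into nonempty sets. For $X$, $Y$ and linear operators, $\|\cdot\|$ is the operator norm. For variables it is the Euclidean (Frobenius) norm. We write $W_j$ for the $j$-th row of $W\in\R^{d\times k}$ and $\|W\|_{2,1}=\sum_j\|W_j\|$, so that $\|W\|\le\|W\|_{2,1}\le\|W\|_1$.

For $\delta\ge0$, let $h_\delta(t)=\max_{|z|\le1}(zt-\delta z^2/2)$. This is $|t|$ for $\delta=0$ and the Huber function for $\delta>0$. On matrices it is summed over the entries. Given $\rho>0$, the energy is
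\begin{equation}\label{eq:energy}
\cE(W,\mu)=h_\delta(Y\mu-XW)+\frac\rho2\|I_k-\mu\|^2+\Omega(W),
\qquad \mu\in\R^{k\times k}.
\end{equation}
We treat three choices of $\Omega$ from \cite{BCC}:
\begin{enumerate}
\item[(i)] the indicator function of $\{\|W\|_1\le\eta\}$;
\item[(ii)] the indicator function of $\{\|W\|_{2,1}\le\eta\}$;
\item[(iii)] $\lambda\|W\|_1$ with $\lambda>0$. In this case $\eta>0$ is a known bound on $\|W^*\|_{2,1}$ for some minimizer.
\end{enumerate}
As in \cite{BCC}, the data are normalized so that $\|X\|\le1$. For unnormalized data with a known bound $\Lambda\ge\|X\|$, replace $\eta$ by $\Lambda\eta$ in the estimates. An \emph{operation} is an arithmetic operation, a comparison or a square root on real numbers. A \emph{query} is an evaluation of $(W,Z)\mapsto(XW,X^TZ)$, with $W\in\R^{d\times k}$ and $Z\in\R^{m\times k}$. All constants in $O(\cdot)$ are absolute, and $1/0=+\infty$.

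\begin{theorem}\label{thm:main}
Let $\|X\|\le1$, $\rho>0$, $\delta\ge0$, and let $\Omega$ be as in (i), (ii) or (iii). For $N\ge1$ set
\[
T=N\min\{\sqrt N,\sqrt d,m\}.
\]
A deterministic method computes, in $O(Nmdk)$ operations, a pair $(\bar W,\bar\mu)$ such that
\[
\boxed{\ \cE(\bar W,\bar\mu)-\min\cE\le
\min\Big\{\frac{12\,\eta\sqrt{mk}}{T},\ \frac{\eta^2}{\delta T^2}\Big\}.\ }
\]
The method can be run with $O(N)$ queries as its only access to $X$.
\end{theorem}

For $N\le\min\{d,m^2\}$ this is \eqref{eq:new}. All the datasets in \cite{BCC} satisfy $m^2\ge d$, in which case the range is $N\le d$.

We first eliminate the centers. Write the loss as a maximum over $\|Z\|_\infty\le1$. This set is compact, so the maximum can be exchanged with the minimum in $\mu$, which is then attained at $\mu=I_k-Y^TZ/\rho$. We obtain
\begin{equation}\label{eq:saddle}
F(W):=\min_\mu\cE(W,\mu)=\max_Z\cL(W,Z),\qquad
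\cL(W,Z)=\Omega(W)-\sca{XW}{Z}-H(Z),
\end{equation}
where
\begin{equation}\label{eq:H}
H(Z)=\frac\delta2\|Z\|^2+\frac1{2\rho}\|Y^TZ\|^2-\sca YZ
\quad\text{if }\|Z\|_\infty\le1,\qquad H(Z)=+\infty\quad\text{otherwise}.
\end{equation}
The function $F(W)=\Omega(W)+H^*(-XW)$ is coercive and lower semicontinuous, and the conjugate $H^*$ is finite everywhere. Hence $F$ has minimizers and, by the subdifferential sum rule, each minimizer $W^*$ is part of a saddle point $(W^*,Z^*)$.

\section{Primal-dual scheme, multilevel formulation}\label{sec:scheme}

\subsection{Levels and parameters}

Consider the general problem
\begin{equation}\label{eq:general}
\min_x\max_y\ \cL(x,y)=f(x)+\sca{Kx}{y}-g(y)
\end{equation}
in Euclidean spaces, with $f$ and $g$ proper, convex and lower semicontinuous. The variable $x=(x_1,\dots,x_d)$ has one block for each feature, and $Kx=\sum_jK_jx_j$. A \emph{block product} is one application of some $K_j$ or $K_j^T$. We write $x_I$ for $x$ with the blocks outside $I$ set to zero, and $\|x\|_{2,1}=\sum_j\|x_j\|$.

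The features are partitioned into levels $I_0,\dots,I_L$. For $0\le\ell\le L$ set
\begin{equation}\label{eq:param}
q_\ell=16^\ell,\quad w_\ell=2^{-\min\{\ell,L-\ell\}},\quad
\alpha_\ell=\frac{2q_\ell}{w_\ell},\quad \beta_\ell=\frac{w_\ell}{q_\ell},\quad
\kappa_\ell=\frac{w_\ell^2}{q_\ell^2},\quad s_\ell=\frac{q_\ell^2}{w_\ell^3}.
\end{equation}
Level $\ell$ has a primal anchor $u_{I_\ell}$ and a dual anchor $v^\ell$. Their products with $K$ and $K^T$ are stored and reused for up to $q_\ell$ units of time. A clock $c_\ell$ decides when they are refreshed, and it runs faster when the iterates are far from the anchors. All features start at the slowest level $L$. A feature is \emph{promoted} from level $\ell$ to level $\ell-1$ when the norm of its anchor reaches $\kappa_\ell$.

The idea is the following. Reusing a product for a time $q$ forces a primal step of order $q^{-2}$. In the usual analysis this costs $q^2\|x^*\|^2$. If the blocks of the anchor remain of order $q^{-2}$, however, the cost is only of order $\|x^*\|_{2,1}$. Promotion keeps them that small, and each promotion uses up a fixed part of a bounded potential. The weights $w_\ell$ make the sum over the levels bounded.

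\subsection{The algorithm}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f,g,K$, a horizon $T$, an integer $L\ge0$
\STATE $I_L:=\{1,\dots,d\}$ and $I_\ell:=\emptyset$ for $\ell<L$; set $t,\bar x,\bar y,u,p,\xi$ and all $v^\ell,r^\ell,\zeta^\ell,c_\ell$ to zero
\LOOP
\STATE $\hat x:=\arg\min_x\ f(x)+\sca px+\sum_\ell\frac{\alpha_\ell}2\|(x-u)_{I_\ell}\|^2$\label{ln:x}
\STATE $\hat y:=\arg\min_y\ g(y)-\sum_\ell\sca{r^\ell}y+\sum_\ell\frac{\beta_\ell}2\|y-v^\ell\|^2$\label{ln:y}
\STATE for all $\ell$: \ $e_\ell:=\alpha_\ell\|(\hat x-u)_{I_\ell}\|^2+\beta_\ell\|\hat y-v^\ell\|^2$, \ $\nu_\ell:=1/q_\ell+s_\ell e_\ell$
\STATE $a:=\min\{T-t,\ \min_\ell(1-c_\ell)/\nu_\ell\}$
\STATE $t:=t+a$, \ $(\bar x,\bar y):=(\bar x,\bar y)+\frac aT(\hat x,\hat y)$, \ $\xi:=\xi+a(\hat x-u)$
\STATE for all $\ell$: \ $\zeta^\ell:=\zeta^\ell+a(\hat y-v^\ell)$, \ $c_\ell:=c_\ell+a\nu_\ell$
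\STATE \textbf{if} $t=T$ \textbf{then return} $(\bar x,\bar y)$
\STATE $\ell^*:=\max\{\ell:c_\ell=1\}$
\FOR{$\ell=0,\dots,\ell^*$}
\STATE $u_{I_\ell}:=u_{I_\ell}+q_\ell^{-1}(\xi-\alpha_\ell^{-1}K^T\zeta^\ell)_{I_\ell}$, \ \
$v^\ell:=v^\ell+q_\ell^{-1}(\zeta^\ell+\beta_\ell^{-1}K\xi_{I_\ell})$\label{ln:close}
\STATE $\xi_{I_\ell}:=0$, \ $\zeta^\ell:=0$, \ $c_\ell:=0$
\ENDFOR
\STATE for $\ell=1,\dots,\ell^*$: move each $j\in I_\ell$ with $\|u_j\|\ge\kappa_\ell$ to $I_{\ell-1}$ and set $u_j:=0$\label{ln:promote}
\STATE for $\ell=0,\dots,\ell^*$: \ $p_{I_\ell}:=(K^Tv^\ell)_{I_\ell}$, \ $r^\ell:=Ku_{I_\ell}$\label{ln:store}
\ENDLOOP
\end{algorithmic}
\caption{Multilevel primal-dual algorithm.}\label{alg}
\end{algorithm}

We say that the levels $0,\dots,\ell^*$ are \emph{refreshed} in that iteration. All clocks are below $1$ when an iteration begins, so $a>0$. If the algorithm does not return, then some clock has reached $1$, so $\ell^*$ is well defined. The operator $K$ appears only in lines~\ref{ln:close} and~\ref{ln:store}, which use four block products for each feature in $I_0\cup\dots\cup I_{\ell^*}$.

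\begin{theorem}\label{thm:general}
Assume that $\|K\|\le1$ and that \eqref{eq:general} has a saddle point with $\|x^*\|_{2,1}\le1$ and $\|y^*\|\le1$. Let $q=16^L$ and $T\ge q^3$. Then Algorithm~\ref{alg} stops after at most $54T$ iterations, and for all $x\in\dom f$ and $y\in\dom g$,
\begin{equation}\label{eq:gap}
\cL(\bar x,y)-\cL(x,\bar y)\le\frac{\|x\|^2+9\|x\|_{2,1}+2\|y\|^2}{T}.
\end{equation}
Level $L$ is refreshed at most $49T/q$ times, and at most $12q^2$ features ever leave it. The total number of block products is $O\big(T(d/q+q)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. For comparison, the standard primal-dual algorithm uses $2Td$ block products to guarantee a gap of order $1/T$.

\section{Structured sparsity and proximal steps}\label{sec:prox}

For problem \eqref{eq:saddle}, after any rescaling of $W$ and any rescaling and translation of $Z$, lines~\ref{ln:x} and~\ref{ln:y} have the form
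\begin{align}
&\min_W\ \Omega(W)+\sum_j\frac{b_j}2\|W_j\|^2-\sca VW, \label{eq:P1}\\
&\min_Z\ H(Z)+\frac b2\|Z\|^2-\sca UZ, \label{eq:P2}
\end{align}
with given matrices $V,U$ and numbers $b_j,b>0$. We solve both exactly in linear time.

The tool is the classical median search \cite{Brucker}. Suppose that a monotone function of one variable is a sum of $n$ piecewise affine terms, each with at most two breakpoints (jumps are allowed). Its sign change can be located in $O(n)$ operations. One keeps an interval containing the sign change and tests the median of the breakpoints inside the interval, which removes half of them. Terms with no remaining breakpoint are merged into a single affine function. Medians can be selected in linear time, so the costs of the rounds form a geometric series.

\subsection{The $\ell_1$ and $\ell_{2,1}$ norms}

In cases (i) and (iii), the solution of \eqref{eq:P1} is
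\[
W_{ji}=\sgn(V_{ji})\,(|V_{ji}|-\theta)^+/b_j .
\]
In case (iii), $\theta=\lambda$. In case (i), $\theta=0$ if this gives a feasible point, and otherwise $\theta$ solves $\sum_{j,i}(|V_{ji}|-\theta)^+/b_j=\eta$. In case (ii), the row $W_j$ has the direction of $V_j$ and norm $(\|V_j\|-\theta)^+/b_j$, with $\theta$ determined in the same way. Each case costs $O(dk)$ operations.

\subsection{The dual step and the centers}

Problem \eqref{eq:P2} splits into one problem for each class $C$ and each column $j$. The optimality conditions are
\[
Z_{ij}=\max\Big\{-1,\min\Big\{1,\frac{U_{ij}+Y_{ij}-\theta}{b+\delta}\Big\}\Big\}\quad(i\in C),
\qquad \rho\,\theta=\sum_{i\in C}Z_{ij}.
\]
The median search finds $\theta$ in $O(|C|)$ operations, so \eqref{eq:P2} costs $O(mk)$. The same formulas apply to $b=0$ when $\delta>0$.

Once $\bar W$ is known, we take $\bar\mu=\arg\min_\mu\cE(\bar W,\mu)$. If $C$ is the $l$-th class, then $\bar\mu_{lj}$ minimizes
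\[
\theta\mapsto\sum_{i\in C}h_\delta\big(\theta-(X\bar W)_{ij}\big)+\frac\rho2\big(\theta-(I_k)_{lj}\big)^2 .
\]
The median search applies to the derivative of this function. Thus $\bar\mu$ costs one query and $O(mk)$ further operations, and $\cE(\bar W,\bar\mu)=F(\bar W)$.

\section{Complexity and optimality}\label{sec:complexity}

\subsection{Operation count}

The next statement does not use the particular form of $\Omega$ and $H$. Put
\[
\cC(T)=k\big(md\,T^{2/3}+(m\sqrt d+d)\,T\big).
\]

\begin{proposition}\label{prop:cost}
Let $\|X\|\le1$, and let $\Omega$ and $H$ be proper, convex and lower semicontinuous. Suppose that $\cL(W,Z)=\Omega(W)-\sca{XW}Z-H(Z)$ has a saddle point with $\|W^*\|_{2,1}\le\eta$, and that \eqref{eq:P1} and \eqref{eq:P2} can be solved in $O(dk)$ and $O(mk)$ operations. Let $F=\sup_Z\cL(\cdot,Z)$ and $T\ge1$. With $O(\cC(T))$ operations one can compute a point $\bar W$ with either of the following guarantees.
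\begin{enumerate}
\item[(a)] If $\dom H\subset\{\|Z\|\le R\}$, then $F(\bar W)-\min F\le12\eta R/T$.
\item[(b)] If $H$ is $\delta$-strongly convex with $\delta>0$ and its minimizer is given, then $F(\bar W)-\min F\le\eta^2/(\delta T^2)$.
\end{enumerate}
The positive numbers $\eta$ and $R$ (or $\delta$) are inputs. The computation can be carried out with $O(T^{2/3}+T/\sqrt d)$ queries as its only access to $X$.
\end{proposition}

Part (a) is one run of Algorithm~\ref{alg}, and part (b) uses restarts; see Appendix~\ref{app:restart}. With $H(Z)=\frac12\|Z\|^2-\sca YZ$ and an arbitrary matrix $Y$, part (b) covers $\ell_1$-constrained least squares.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function \eqref{eq:H} satisfies the assumption of (a) with $R=\sqrt{mk}$, and that of (b) when $\delta>0$. Section~\ref{sec:prox} provides the proximal steps, the minimizer of $H$, and the centers $\bar\mu$. We use whichever of (a) and (b) has the smaller bound. For $T=N\min\{\sqrt N,\sqrt d,m\}$, each of $T^{2/3}$, $T/\sqrt d$ and $T/m$ is at most $N$. Hence $\cC(T)\le3Nmdk$, and the number of queries is $O(N)$.
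\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k=2$, let $N\ge1$ be an integer with $\min\{m,d\}\ge18N$, and let $\delta\ge0$. Take classes of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, $\rho=m$, $\eta=6N\sqrt m$, and $\Omega$ as in (i) or (ii). For every deterministic method that accesses $X$ only through $N$ queries, there is a matrix $X$ with $\|X\|\le1$ for which the output satisfies
\[
\cE(W,\mu)-\min\cE\ge c\min\Big\{\frac{\eta\sqrt m}{N^{3/2}},\ \frac{\eta^2}{\delta N^3}\Big\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, adapts the resisting-oracle chain of \cite{Nem92,KS} to the energy \eqref{eq:energy}. A restriction of the form $N=O(\min\{m,d\})$ is unavoidable, since that many queries reveal $X$.

\section{Discussion}

The improvement comes from the $\ell_1$ geometry, which enters \eqref{eq:old} only through the Euclidean bound $\Delta_W\le2\eta$. In terms of a Euclidean radius alone, the rate $1/N$ cannot be improved in the query model: the instance of Theorem~\ref{thm:lower} has a solution with $\|W^*\|^2\le5mN$, so for $\delta=0$ its error is at least a constant times $\sqrt m\,\|W^*\|/N$. The nuclear and $\ell_{1,2}$ balls of \cite{BCC} are Euclidean balls when $W$ has one column, and we claim no improvement for them.

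Our estimates use the operator norm of $X$, as \eqref{eq:old} does. The bounds of \cite{KOS} use the largest column norm, which can be much smaller, and we do not settle their running-time question in that normalization. Randomized variance reduction for matrix games \cite{CJST} keeps the rate $1/N$ but gains a dimensional factor, which can exceed ours when $N$ is small. Theorem~\ref{thm:lower} concerns deterministic queries and is not a lower bound on arithmetic. Finally, the constants in our operation count are large and have not been optimized, and we report no experiments.

\section{Conclusion}

For the robust classification model with an $\ell_1$ or $\ell_{2,1}$ constraint, a multilevel primal-dual scheme improves the rates $1/N$ and $1/N^2$ to $N^{-3/2}$ and $N^{-3}$ for $N\le\min\{d,m^2\}$, at the same order of arithmetic cost. This range contains the whole range of the matching query lower bound. There, the optimal number of queries is attained with total work proportional to the cost of the queries themselves.

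\appendix

\section{Convergence analysis}\label{app:conv}

We use the following consequences of \eqref{eq:param}:
\begin{equation}\label{eq:ids}
\alpha_\ell\beta_\ell=2,\qquad q_\ell\beta_\ell=w_\ell,\qquad
q_\ell\alpha_\ell\kappa_\ell=2w_\ell,\qquad
q_\ell\alpha_\ell\kappa_\ell^2=\frac2{s_\ell},\qquad
\sum_{\ell=0}^Lw_\ell\le4 .
\end{equation}
Also $w_0=w_L=1$ and $q_0\alpha_0=2$. Fix a test point $(x,y)\in\dom f\times\dom g$.

\subsection{Estimates for one level}

An \emph{epoch} of level $\ell$ consists of the iterations following one refresh of that level (or the start), up to and including the next refresh. Level $\ell$ is refreshed whenever level $\ell+1$ is. Hence $I_\ell$, $u_{I_\ell}$ and $v^\ell$ change only at the end of an epoch of level $\ell$. In particular, at the beginning of every iteration,
\begin{equation}\label{eq:stored}
p=\sum_\ell(K^Tv^\ell)_{I_\ell},\qquad \sum_\ell r^\ell=Ku .
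\end{equation}

During an epoch of level $\ell$, consider the pairs $(x',y')$ with $x'$ supported on $I_\ell$. Give them the Hilbert norm $\|(x',y')\|_\ell^2=\alpha_\ell\|x'\|^2+\beta_\ell\|y'\|^2$, and define
\[
B_\ell(x',y')=\big(-\alpha_\ell^{-1}(K^Ty')_{I_\ell},\ \beta_\ell^{-1}Kx'\big).
\]
For such a pair $D$ we have $\sca{B_\ell D}{D}_\ell=0$. Since $\|K\|\le1$ and $\alpha_\ell\beta_\ell=2$, we also have $\|B_\ell D\|_\ell^2\le\frac12\|D\|_\ell^2$. Therefore
\begin{equation}\label{eq:B}
\sca{(\Id+B_\ell)D}{D}_\ell=\|D\|_\ell^2,\qquad
\|(\Id+B_\ell)D\|_\ell^2\le\tfrac32\|D\|_\ell^2 .
\end{equation}
In each iteration, using the anchors in force at its beginning, put
\[
z_\ell=(x_{I_\ell},y),\qquad \omega_\ell=(u_{I_\ell},v^\ell),\qquad
\Delta_\ell=(\hat x_{I_\ell},\hat y)-\omega_\ell ,
\]
so that $e_\ell=\|\Delta_\ell\|_\ell^2$. Define
\[
\gamma_\ell=\sca{(\Id+B_\ell)\Delta_\ell}{z_\ell-\omega_\ell}_\ell-e_\ell .
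\]

\begin{lemma}\label{lem:step}
In every iteration, $\cL(\hat x,y)-\cL(x,\hat y)\le\sum_\ell\gamma_\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:stored}, the optimality conditions in lines~\ref{ln:x} and~\ref{ln:y} give
\begin{align*}
f(\hat x)-f(x)&\le\sum_\ell\sca{(K^Tv^\ell+\alpha_\ell(\hat x-u))_{I_\ell}}{x-\hat x},\\
g(\hat y)-g(y)&\le\sum_\ell\sca{-Ku_{I_\ell}+\beta_\ell(\hat y-v^\ell)}{y-\hat y}.
\end{align*}
Add to these the identity
\[
\sca{K\hat x}y-\sca{Kx}{\hat y}=\sca{K\hat x}{y-\hat y}-\sca{K^T\hat y}{x-\hat x},
\]
with its right-hand side split along the partition $(I_\ell)$. The left-hand sides sum to $\cL(\hat x,y)-\cL(x,\hat y)$. On the right, level $\ell$ contributes
\[
\sca{(\alpha_\ell(\hat x-u)-K^T(\hat y-v^\ell))_{I_\ell}}{x-\hat x}
+\sca{\beta_\ell(\hat y-v^\ell)+K(\hat x-u)_{I_\ell}}{y-\hat y}.
\]
This is $\sca{(\Id+B_\ell)\Delta_\ell}{z_\ell-\omega_\ell-\Delta_\ell}_\ell$, which equals $\gamma_\ell$ by \eqref{eq:B}.
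\end{proof}

\begin{lemma}\label{lem:epoch}
Consider an epoch of level $\ell$, or an initial part of one. Let $\omega_\ell^+=(u_{I_\ell}^+,v^{\ell,+})$ be the result of applying line~\ref{ln:close} at its end. With sums taken over its iterations,
\begin{gather}
\sum a\gamma_\ell+\frac14\sum ae_\ell\le
\frac{q_\ell}2\big(\|z_\ell-\omega_\ell\|_\ell^2-\|z_\ell-\omega_\ell^+\|_\ell^2\big),\label{eq:epoch}\\
\|u_{I_\ell}^+-u_{I_\ell}\|\le\kappa_\ell/2.\label{eq:move}
\end{gather}
\end{lemma}

\begin{proof}
Let $A=\sum a$, $E=\sum ae_\ell$ and $D=\sum a\Delta_\ell=(\xi_{I_\ell},\zeta^\ell)$. The clock never exceeds $1$, so $A/q_\ell+s_\ell E\le1$. This gives
\[
A\le q_\ell,\qquad AE\le\frac{q_\ell}{4s_\ell}.
\]
Line~\ref{ln:close} says that $\omega_\ell^+-\omega_\ell=(\Id+B_\ell)D/q_\ell$. By the Cauchy--Schwarz inequality, $\|D\|_\ell^2\le AE$. Hence, by \eqref{eq:B},
\begin{equation}\label{eq:jump}
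\|\omega_\ell^+-\omega_\ell\|_\ell^2\le\frac{3AE}{2q_\ell^2}.
\end{equation}
Since $B_\ell$, $z_\ell$ and $\omega_\ell$ are constant during the epoch,
\begin{align*}
\sum a\gamma_\ell&=q_\ell\sca{\omega_\ell^+-\omega_\ell}{z_\ell-\omega_\ell}_\ell-E\\
&=\frac{q_\ell}2\big(\|z_\ell-\omega_\ell\|_\ell^2-\|z_\ell-\omega_\ell^+\|_\ell^2\big)
+\frac{q_\ell}2\|\omega_\ell^+-\omega_\ell\|_\ell^2-E .
\end{align*}
By \eqref{eq:jump} and $A\le q_\ell$, the last two terms sum to at most $-E/4$. This proves \eqref{eq:epoch}. Finally, \eqref{eq:jump}, the bound on $AE$ and \eqref{eq:ids} give
\[
\|u_{I_\ell}^+-u_{I_\ell}\|^2\le\frac{3}{8q_\ell\alpha_\ell s_\ell}=\frac3{16}\kappa_\ell^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{The main inequality.}
For each level, define an auxiliary vector $\tilde u^\ell$ as follows. Its block $\tilde u_j^\ell$ is zero until $j$ enters level $\ell$, and equals $u_j$ while $j\in I_\ell$. After $j$ has left, it keeps the value that $u_j$ had just before the reset in line~\ref{ln:promote}. Every feature enters a level with $u_j=0$, so promotions change none of the vectors $\tilde u^\ell$. Consequently
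\[
\Phi_\ell=\frac{q_\ell}2\big(\alpha_\ell\|x-\tilde u^\ell\|^2+\beta_\ell\|y-v^\ell\|^2\big)
\]
changes only in line~\ref{ln:close}, and its decrease there is the right-hand side of \eqref{eq:epoch}.

Stop after any finite number of iterations. For the purpose of the analysis, apply line~\ref{ln:close} to every unfinished epoch, without promotions. Let $E_\ell$ be the sum of $ae_\ell$ over all iterations so far. For $\ell\ge1$, let $P_\ell$ be the number of features that have left level $\ell$. Summing Lemmas~\ref{lem:step} and~\ref{lem:epoch}, and recalling that all anchors start at zero, we get
\begin{multline}\label{eq:telescope}
\sum a\,[\cL(\hat x,y)-\cL(x,\hat y)]+\frac14\sum_\ell E_\ell\\
\le\sum_\ell q_\ell\alpha_\ell\Big(\sca{\tilde u^\ell}x-\frac12\|\tilde u^\ell\|^2\Big)
+\sum_\ell\frac{w_\ell}2\|y\|^2 .
\end{multline}
In the first sum on the right, the term $\ell=0$ is at most $\frac12q_0\alpha_0\|x\|^2=\|x\|^2$.

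Let $\ell\ge1$. When an epoch of level $\ell$ begins, $\|u_j\|<\kappa_\ell$ for all $j\in I_\ell$. By \eqref{eq:move}, every block of $\tilde u^\ell$ therefore has norm at most $\frac32\kappa_\ell$. The $P_\ell$ blocks of the promoted features have norm at least $\kappa_\ell$. Using \eqref{eq:ids},
\[
q_\ell\alpha_\ell\Big(\sca{\tilde u^\ell}x-\frac12\|\tilde u^\ell\|^2\Big)
\le3w_\ell\|x\|_{2,1}-\frac{P_\ell}{s_\ell}.
\]
Since $\sum_{\ell\ge1}w_\ell\le3$, inequality \eqref{eq:telescope} yields
\begin{equation}\label{eq:master}
\boxed{\ \sum a\,[\cL(\hat x,y)-\cL(x,\hat y)]+\frac14\sum_{\ell=0}^LE_\ell+\sum_{\ell=1}^L\frac{P_\ell}{s_\ell}
\le\|x\|^2+9\|x\|_{2,1}+2\|y\|^2 .\ }
\end{equation}

\paragraph{Number of iterations and error.}
Take $(x,y)=(x^*,y^*)$ in \eqref{eq:master}. The first sum is nonnegative and the right-hand side is at most $12$. So, at all times,
\[
E_\ell\le48,\qquad P_\ell\le12s_\ell .
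\]
In particular, at most $12s_L=12q^2$ features leave level $L$ (none do if $L=0$). From $w_\ell\ge2^{\ell-L}$ and $T\ge q^3$ we obtain
\begin{equation}\label{eq:s}
\frac{s_\ell}{q_\ell}\le16^\ell\,8^{L-\ell}=2^{\ell-L}q,
\qquad s_\ell\le q^2\le\frac T{q_\ell}.
\end{equation}
Let $M_\ell$ be the number of iterations with $\ell^*=\ell$. In each of them the clock $c_\ell$ is reset from $1$ to $0$. The total amount added to this clock is $t/q_\ell+s_\ell E_\ell$. Hence
\[
M_\ell\le\frac T{q_\ell}+48s_\ell\le\frac{49\,T}{q_\ell}.
\]
Every iteration that does not return is counted by some $M_\ell$. The algorithm thus stops after at most $1+49T\cdot\frac{16}{15}\le54T$ iterations, and level $L$ is refreshed $M_L\le49T/q$ times. At termination $\sum a=T$, so \eqref{eq:gap} follows from \eqref{eq:master} and Jensen's inequality.

\paragraph{Number of block products.}
Features move down one level at a time. For $\ell<L$, every feature in $I_0\cup\dots\cup I_\ell$ has therefore left level $\ell+1$, and there are at most $12s_{\ell+1}$ of them. The number of block products is at most
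\[
4\Big(dM_L+12\sum_{\ell<L}s_{\ell+1}M_\ell\Big)
\le196\,T\Big(\frac dq+192\sum_{\ell<L}\frac{s_{\ell+1}}{q_{\ell+1}}\Big).
\]
By \eqref{eq:s}, the last sum is at most $2q$. This completes the proof. \qed

\subsection{Rescaling and restarts: proof of Proposition~\ref{prop:cost}}\label{app:restart}

\paragraph{One run.}
Suppose that $Z^0$ and $R>0$ satisfy $\|Z^*-Z^0\|\le R$. Substitute $W=\eta x$ and $Z=Z^0+Ry$, and divide $\cL$ by $\eta R$. The result is \eqref{eq:general} with
\[
Kx=-Xx,\qquad f(x)=\frac{\Omega(\eta x)}{\eta R}-\frac{\sca{X^TZ^0}x}R,\qquad
g(y)=\frac{H(Z^0+Ry)}{\eta R},
\]
where the blocks of $x$ are its rows. Given $T\ge1$, let $q=16^L$ be the largest power of $16$ not exceeding $\min\{T^{1/3},\sqrt d\}$. Theorem~\ref{thm:general} applies. In the original variables, its output satisfies
\begin{equation}\label{eq:run}
\cL(\bar W,Z)-\cL(W^*,\bar Z)\le\frac\eta T\Big(10R+\frac{2\|Z-Z^0\|^2}R\Big)
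\qquad(Z\in\dom H).
\end{equation}

A block product costs $O(mk)$ operations. The rest of an iteration costs $O(dk+(L+1)mk)$, and computing $X^TZ^0$ costs $O(mdk)$. We have $L+1\le q\le d/q$ and $1/q\le16(T^{-1/3}+d^{-1/2})$. The total cost is therefore
\[
O\big(mdk+Tk(md/q+d)\big)=O(\cC(T)).
\]
If $X$ is available only through queries, each refresh of level $L$ uses $O(1)$ of them. The other levels involve only the columns of $X$ whose features have left level $L$. Each such column is obtained by one query and then stored. This makes $O(T/q+q^2)=O(T^{2/3}+T/\sqrt d)$ queries.

\paragraph{Part (a).}
Take $Z^0=0$ and maximize over $Z$ in \eqref{eq:run}. Since $\cL(W^*,\bar Z)\le F(W^*)=\min F$, we get $F(\bar W)-\min F\le12\eta R/T$.

\paragraph{Part (b).}
Let $Z^0$ be the minimizer of $H$. We have $0\in\partial H(Z^0)$ and $-XW^*\in\partial H(Z^*)$, so strong monotonicity gives $\|Z^*-Z^0\|\le\eta/\delta$. For $i\ge0$ put
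\[
R_i=2^{-i}\eta/\delta,\qquad T_i=96\cdot2^i,\qquad\text{so that}\quad \eta/T_i=\delta R_i/96 .
\]
Run number $i$ uses $(Z^i,R_i,T_i)$ in place of $(Z^0,R,T)$. Call its output $(W^{i+1},Z^{i+1})$.

Assume that $\|Z^*-Z^i\|\le R_i$. By strong concavity, the saddle point property and \eqref{eq:run},
\begin{align*}
\frac\delta2\|Z^{i+1}-Z^*\|^2&\le\cL(W^*,Z^*)-\cL(W^*,Z^{i+1})\\
&\le\cL(W^{i+1},Z^*)-\cL(W^*,Z^{i+1})\le\frac{\delta R_i^2}8 .
\end{align*}
Thus $\|Z^*-Z^{i+1}\|\le R_{i+1}$, and by induction the assumption holds for every run.

Let $\varepsilon=F(W^{i+1})-\min F$, and let $\hat Z$ maximize $\cL(W^{i+1},\cdot)$. Then
\[
\frac\delta2\|\hat Z-Z^*\|^2\le\cL(W^{i+1},\hat Z)-\cL(W^{i+1},Z^*)\le\varepsilon,
\]
so $\|\hat Z-Z^i\|^2\le2R_i^2+4\varepsilon/\delta$. Taking $Z=\hat Z$ in \eqref{eq:run} gives
\[
\varepsilon\le\frac{14}{96}\,\delta R_i^2+\frac\varepsilon{12},
\qquad\text{hence}\qquad
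\varepsilon\le\frac{\delta R_i^2}6=\frac{\eta^2}{6\delta\,4^i}.
\]
We stop at $i=\lfloor\log_2T\rfloor$, where $4^i\ge T^2/4$ and so $\varepsilon\le\eta^2/(\delta T^2)$. The horizons grow geometrically and are at most $96T$. The runs therefore use $O(\cC(T))$ operations and $O(T^{2/3}+T/\sqrt d)$ queries in total. \qed

\section{Proof of the lower bound}\label{app:lower}

We use Kashin's theorem \cite{Kashin}: there is an absolute constant $c_0\in(0,1]$ such that every $\R^p$ has a subspace of dimension at least $\lfloor p/2\rfloor$ on which $\|z\|_1\ge c_0\sqrt p\,\|z\|$.

Let the classes $C_1,C_2$ have sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Take such a subspace among the vectors supported on $C_2$, and let $S$ consist of its elements whose entries sum to zero. Then $\dim S\ge m/4-3/2\ge3N$. Put
\[
n=N+1,\qquad a_0=\mathbf 1_{C_1}/\sqrt{m_1},\qquad a_n=0,\qquad
\varphi=\mathbf 1_{C_2}/\sqrt{m_2}.
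\]

\paragraph{The matrix.}
We choose orthonormal vectors $a_1,\dots,a_N\in S$ and orthonormal vectors $b_1,\dots,b_n\in\R^d$ supported on the first $3n<d$ coordinates. With $\mathbf e_d$ the last basis vector, set
\[
X=\frac12\sum_{i=1}^n(a_{i-1}-a_i)b_i^T+\varphi\,\mathbf e_d^T .
\]
The first term is half the difference of two partial isometries. The two terms have orthogonal ranges and orthogonal row spaces, so $\|X\|\le1$.

The vectors are chosen while the method runs. On receiving the $t$-th query $(W^t,Z^t)$, choose $a_t$ orthogonal to the earlier $a_i$ and to the columns of $Z^1,\dots,Z^t$. Choose $b_t$ orthogonal to the earlier $b_i$ and to the columns of $W^1,\dots,W^t$. At the end, choose $b_n$ in the same way, with the output $W$ in the role of $W^n$. Step $t$ imposes at most $3t-1$ linear conditions on each vector, so all these choices are possible. The terms of $X$ with $i>t$ contribute nothing to $XW^t$ or to $X^TZ^t$. Each answer is thus determined by the vectors already chosen, and it agrees with the final matrix.

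\paragraph{The optimal value.}
Let $W^*$ have the columns $2\sqrt{m_1}\sum_ib_i$ and $\sqrt{m_2}\,\mathbf e_d$. Then $XW^*=Y$, and
\[
\|W^*\|_{2,1}\le\|W^*\|_1\le2\sqrt{m_1}\sqrt{3n}\sqrt n+\sqrt{m_2}\le3n\sqrt m\le\eta .
\]
Hence $\min\cE=\cE(W^*,I_2)=0$. We also have $\|W^*\|^2=4m_1n+m_2\le5mN$.

\paragraph{The value of the output.}
Since $\eta=6N\sqrt m$, it suffices to bound $\cE(W,\mu)$ from below by a constant times $\min\{m/\sqrt N,\ m/(\delta N)\}$. If $\mu_{11}<1/2$, then $\cE(W,\mu)\ge\rho/8=m/8$, which is enough.

Suppose that $\mu_{11}\ge1/2$, and let $r$ be the first column of $Y\mu-XW$. As $b_n^TW=0$, we can write
\[
r=\sum_{i=0}^{n-1}\theta_ia_i+\theta\varphi,\qquad
\sum_{i=0}^{n-1}\theta_i=\mu_{11}\sqrt{m_1}.
\]
Let $z=\sum_{i\ge1}\theta_ia_i\in S$. Its entries sum to zero, so $\|\theta\varphi\|_1\le\|z+\theta\varphi\|_1$, and therefore $\|z\|_1\le2\|z+\theta\varphi\|_1$. Using Kashin's inequality, then the Cauchy--Schwarz inequality, and then $m_1\ge m/3$ and $n\le2N$, we get
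\[
\|r\|_1\ge\sqrt{m_1}\,|\theta_0|+\frac12\|z\|_1
\ge\frac{c_0\sqrt{m_1}}2\Big(\sum_{i=0}^{n-1}\theta_i^2\Big)^{1/2}
\ge\frac{c_0m_1\mu_{11}}{2\sqrt n}\ge\frac{c_0\,m}{17\sqrt N}.
\]
Finally, $h_\delta$ is even and convex, and $h_\delta(t)\ge\frac12\min\{t,t^2/\delta\}$ for $t>0$. Jensen's inequality gives
\[
\cE(W,\mu)\ge m\,h_\delta\Big(\frac{\|r\|_1}m\Big)
\ge\frac12\min\Big\{\|r\|_1,\frac{\|r\|_1^2}{\delta m}\Big\}
\ge\frac{c_0^2}{578}\min\Big\{\frac m{\sqrt N},\frac m{\delta N}\Big\}.
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
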